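# How Many Alias-Free Samples Do Aggregated Data Contain?

Claude

*Autonomous unpublished manuscript*

## Abstract

When features and targets are averaged over different periods, the aggregates no longer obey the underlying linear model. Frequency domain methods recover approximate regression samples by keeping only low frequencies. We ask how many samples with aliasing variance at most $\delta$ can be extracted by *any* linear method. The answer is governed by the number $r$ of rationally independent reporting rates. Under standard arithmetic conditions, the yield per unit time has order $\delta^{1/3}$ for $r=2$, $\sqrt{\delta\log(1/\delta)}$ for $r=3$, and $\sqrt\delta$ for $r\ge4$. Fourier samples yield order $\sqrt\delta$, so they are order-optimal exactly when $r\ge4$. The same laws determine the Fisher information at low noise. For two clocks we identify the leading term, which depends on the spectra through a single constant. For quadratic irrational period ratios, it is a self-similar devil's staircase.

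## 1 Introduction

Economic, ecological and climate variables are commonly published as averages, each on its own schedule. Before one can be regressed on the others, the series must be converted into a table whose rows approximately satisfy a common model.

Bhowmik, Ghosh and Koyejo [1] build this table from Fourier coefficients near frequency zero, where aliasing is weakest. A wider frequency window gives more rows, but less accurate ones. The question in this paper is whether that trade-off belongs to the data or to the Fourier basis.

There is a competing source of accurate rows. Occasionally all the reporting clocks tick at almost the same moment, and totals taken between two such moments almost satisfy the model. We show that these coincidences outperform every frequency window when there are at most three independent clocks.

### 1.1 Contributions

1. We determine the optimal trade-off between the number of samples and their aliasing, and attain its order with an algorithm that estimates no spectra (Theorem 1).
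2. We derive the low-noise order of the Fisher information in the entire aggregated dataset (Theorem 2).
3. For two clocks we prove that the leading term is universal (Theorem 3), and that for badly approximable ratios its scaling limits are singular functions (Theorem 4).

All proofs are in the supplement.

### 1.2 Related Work

Aggregation bias in continuous-time regression goes back to Sims [2] and Geweke [3]. Band spectrum regression [4], mixed-data sampling [5] and parametric mixed-frequency models [6] provide estimators. The guarantees in [1] use spectra that nearly vanish outside the Nyquist band, and do not compare Fourier samples with alternatives. Diophantine approximation governs boxcar deconvolution in Johnstone and Raimondo [7], where the goal is signal recovery. We know of no earlier study of the count considered here.

Our proofs compare the aliasing covariance with a chain of conductances, using an inequality of Ingham type [8] and classical eigenvalue counting for strings [9]. The orders in Theorem 1 have counterparts for independent random conductances [10]. Li, Wang and Zhang [11] recently proved a square-root law for conductances driven by the doubling map.

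The chain that emerges for two clocks is a critical extended Harper operator, whose spectral type was found by Avila, Jitomirskaya and Marx [12]. Becker, Jitomirskaya and Krasovsky [13] bound the Hausdorff dimension of the critical almost Mathieu spectrum by $1/2$, and announce an extension to extended Harper operators. We adapt their method of cutting at weak bonds and controlling the blocks with a commutator. Results for a fixed operator do not give Theorem 4, because a limit of singular measures need not be singular. The additional ingredient is a cover that stays uniform as the bottom of the spectrum is magnified.

## 2 Preliminaries

Each feature $x_i(t)$ is real, centred and weakly stationary, with
$$\mathbb E[x_i(t)x_i(0)]=\int e^{\iota\omega t}f_i(\omega)\,d\omega=O\big((1+|t|)^{-2}\big).$$
We assume that $f_i$ is continuous and $0<f_i(\omega)\le C(1+|\omega|)^{-2}$. This includes Ornstein–Uhlenbeck signals, and the Schwartz covariances of [1] whenever the spectrum is positive.

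Constants $c,C$ may depend on the spectra and periods. The symbol $\asymp$ denotes two-sided bounds up to such constants, in the semidefinite order for matrices. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the sup-distance to the integer lattice.

A number $\alpha$ is **badly approximable** if $\|q\alpha\|\ge c/q$ for all integers $q\ge1$. Quadratic irrationals are examples. A vector $\boldsymbol\alpha$ is **Diophantine** with exponent $\kappa$ if $\|\langle\mathbf q,\boldsymbol\alpha\rangle\|\ge c|\mathbf q|^{-\kappa}$ for all nonzero integer vectors $\mathbf q$. We use these standard facts [14]:

1. Almost every vector is Diophantine, and almost every number is so with every exponent $\kappa>1$.
2. If $1$ and the coordinates of $\boldsymbol\alpha$ are rationally independent, then $l\boldsymbol\alpha$ equidistributes modulo 1, uniformly in the starting index.
3. If $q<q'$ are successive continued fraction denominators of $\alpha$, then $\|q\alpha\|<1/q'$. Any $q$ consecutive multiples of $\alpha$ are $1/(2q)$-separated and $2/q$-dense modulo 1.

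## 3 Problem Setup

Let $y(t)=\mathbf x(t)^\top\boldsymbol\beta+\sigma\epsilon(t)$, with $d$ features. We take the target's period as the unit of time and observe its averages over $(l,l+1]$ for $1\le l<n$. Feature $i$ is averaged over the windows $(kT_i,(k+1)T_i]$, $k\in\mathbb Z$. Window endpoints are called **ticks**.

Put $\alpha_i=1/T_i$. We assume that some $\alpha_i$ is not an integer, since otherwise every feature can be re-aggregated exactly. The number of independent clocks is
$$r=\dim_{\mathbb Q}\operatorname{span}\{1,\alpha_1,\dots,\alpha_d\}.$$
Order the features so that $1$ and $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_{r-1})$ form a basis of this span.

### 3.1 Samples and Their Aliasing

Let $\mathcal H_i$ be the closed linear span of the aggregates of $x_i$. For $g\in\mathbb R^{n-1}$, put $\phi_g=\sum_l g_l\mathbb I_{(l,l+1]}$. A **sample** consists of $\tilde y=\int\phi_g y$ and any statistics $\tilde x_i\in\mathcal H_i$. It satisfies
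$$\tilde y=\tilde{\mathbf x}^\top\boldsymbol\beta+\sigma\!\int\phi_g\epsilon+\mathbf e^\top\boldsymbol\beta,\qquad e_i=\int\phi_gx_i-\tilde x_i .$$
Its **aliasing variance** is $\mathbb E|\mathbf e|^2$. The samples of [1] use complex exponentials for $g$.

A family of samples is **$\delta$-clean** if its vectors $g$ are orthonormal and every unit linear combination has aliasing variance at most $\delta$. Its aliasing terms $\mathbf e^\top\boldsymbol\beta$ then have covariance at most $\delta|\boldsymbol\beta|^2I$.

Define $A_n=\sum_iA_n^i$ by
$$g^\top A_n^ig=\operatorname{dist}^2\Big(\int\phi_gx_i,\ \mathcal H_i\Big).$$
By the min–max principle, the largest size $D_n(\delta)$ of a $\delta$-clean family is the number of eigenvalues of $A_n$ in $[0,\delta]$. The **yield** $N(\delta)$ denotes either the upper or the lower limit of $D_n(\delta)/n$. Every statement below holds for both.

## 4 Optimal Extraction of Samples from Aggregated Data

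### 4.1 Algorithm and Yield

Measure the misalignment at target tick $l$ by $\rho_l^2=\sum_i\|l\alpha_i\|^2$. The algorithm concentrates the jumps of its weight functions where this is small.

**Algorithm 1** Coincidence-weighted aggregation

*Input:* the aggregates, a tolerance $\delta$ and a block length $L$.

1. Set $m_l=1/(\rho_l^2+\delta)$, and write $m(I)=\sum_{l\in I}m_l$.
2. Divide the target ticks into disjoint triples $I_1,I_2,I_3$ of consecutive blocks of length $L$.
3. For each triple, set $a_l=m_l/m(I_1)$ on $I_1$, $a_l=-m_l/m(I_3)$ on $I_3$, and $a_l=0$ elsewhere.
4. Let $\phi=\sum_l a_l\mathbb I_{(l,\infty)}$. Obtain $\phi_i$ by moving each jump to the nearest multiple of $T_i$.
5. Return $\int\phi y$ and $(\int\phi_ix_i)_i$, each divided by $(\int\phi^2)^{1/2}$.

**Theorem 1.** *As $\delta\to0$, we have $N(\delta)\le C\psi_r(\delta)$ for all periods. Under the listed condition, Algorithm 1 with a suitable $L$ attains this order.*

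| $r$ | $\psi_r(\delta)$ | Condition |
|---|---|---|
| $1$ | $1$ | none |
| $2$ | $\delta^{1/3}$ | $\alpha_1$ badly approximable |
| $3$ | $\sqrt{\delta\log(1/\delta)}$ | $\boldsymbol\alpha$ Diophantine |
| $\ge4$ | $\sqrt\delta$ | none |

*For $r=2$ and almost every $\alpha_1$, $N(\delta)=\delta^{1/3+o(1)}$. For all periods with $r\le3$, $N(\delta)/\sqrt\delta\to\infty$.*

*Families with Fourier weights $g_l\propto e^{\iota\omega l}$ have yield $O(\sqrt\delta)$, however the feature statistics are chosen. Low-frequency sinusoids attain order $\sqrt\delta$.*

A frequency window is therefore order-optimal if and only if $r\ge4$. Faster decay of the spectra changes none of these orders.

### 4.2 Information at Low Noise

The yield also measures the information available to procedures that never form samples.

**Theorem 2.** *Suppose that $\mathbf x$ is stationary Gaussian with spectral matrix at least $c\operatorname{diag}(f_i(\omega))$, and that every $\beta_i\ne0$. Let $\epsilon$ be an independent centred Gaussian process whose unit-window averages have covariance $\asymp I$. Treat $\sigma$ and the spectra as known, and let $\mathcal I_n$ be the Fisher information for $\boldsymbol\beta$ in all the aggregates.*

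*Under the conditions in the table, for small $\sigma$ and $n\ge n_0(\sigma)$,*
$$\mathcal I_n/n\asymp\sigma^{-2}\psi_r(\sigma^2)\,I_d,$$
*with constants that may depend on $\boldsymbol\beta$.*

For $r=1,2,3$ and $r\ge4$, the Cramér–Rao bound thus has order
$$\frac{\sigma^2}{n},\qquad\frac{\sigma^{4/3}}{n},\qquad\frac{\sigma}{n\sqrt{\log(1/\sigma)}},\qquad\frac{\sigma}{n}.$$
The effective sample size is the number of samples whose aliasing lies below the noise.

### 4.3 The Leading Term for Two Clocks

Suppose now that all features share one irrational period $T=1/\alpha$. Define
$$v=\inf_\phi\sum_i\operatorname{dist}^2\Big(x_i(0)-\int\phi x_i,\ \mathcal H_i\Big),\qquad\chi=\frac{\pi^2\alpha^2}{v},$$
where $\phi$ ranges over compactly supported step functions with integer ticks. For one feature, $v$ is the error in reconstructing the signal at a shared tick from its averages on both clocks.

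Let $H_n$ be the matrix of the form
$$\sum_{l=1}^n\sin^2(\pi l\alpha)\,(g_l-g_{l-1})^2,\qquad g_0=g_n=0.$$
Its limiting eigenvalue distribution function $K$ depends only on $\alpha$.

**Theorem 3.** *For every irrational $\alpha$, we have $v>0$ and*
$$N(\delta)=K(\chi\delta)+o(\delta^{1/3}).$$

One might now expect $N(\delta)\sim c\,\delta^{1/3}$. This fails for every badly approximable ratio.

**Theorem 4.** *Let $\alpha$ be badly approximable. Every sequence $\varepsilon\to0$ has a subsequence along which $\varepsilon^{-1}N(\varepsilon^3\lambda/\chi)$ converges locally uniformly in $\lambda>0$. Every limit $\Psi$ is continuous, satisfies $\Psi(\lambda)\asymp\lambda^{1/3}$, and is locally constant outside a closed set of Hausdorff dimension at most $1/2$. In particular, $N(\delta)/\delta^{1/3}$ does not converge.*

*If $\alpha$ is a quadratic irrational, there are $\tau>1$ and one such $\Psi$, both depending only on $\alpha$, with*
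$$N(\delta)\sim\Psi(\chi\delta),\qquad\Psi(\tau^3\lambda)=\tau\Psi(\lambda).$$

At arbitrarily small tolerances, there are thus ranges in which raising $\delta$ by a fixed factor gains no samples to leading order.

## 5 Discussion and Extensions

**5.1. Average Aliasing:** Suppose an orthonormal family has aliasing variance at most $\delta$ only on average. At least half the eigenvalues of its aliasing matrix are then at most $2\delta$, so its size is at most $2D_n(2\delta)$. The orders in Theorem 1 are unchanged.

**5.2. Band-Limited Signals:** The upper bounds in Theorem 1 use positivity of $f_i$ only on $|\omega|\le\pi(1+\alpha_i)$. The lower bounds use only covariance decay. The theorem therefore covers band-limited spectra that are positive on this interval.

**5.3. Scope:** The constants are not uniform in the periods. Theorem 2 measures information, and does not assert that least squares on the output of Algorithm 1 is efficient. Spatial cells and weighted windows are not covered.

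## 6 Conclusion

The number of accurate regression samples in aggregated data is set by how often the reporting clocks nearly agree. With four or more independent clocks, low frequencies capture a constant fraction of these samples. With fewer, they capture a vanishing fraction, and weighting by coincidences does better.

# Supplement

## I. The Aliasing Covariance

Put $X_i(t)=\int_0^tx_i$ and $\xi_i(t)=(1-\Pi_i)X_i(t)$, where $\Pi_i$ projects onto $\mathcal H_i$. Let $\Gamma_n^i$ be the covariance of $(\xi_i(1),\dots,\xi_i(n))$, and let $\Gamma_n=\sum_i\Gamma_n^i$. Write $(\nabla g)_l=g_l-g_{l-1}$ for $1\le l\le n$, with $g_0=g_n=0$. Summation by parts gives
$$A_n=\nabla^\top\Gamma_n\nabla.$$

Call a matrix on $\mathbb Z$ *local* if it is banded and each diagonal is a trigonometric polynomial in $l\alpha$. Local matrices form an algebra.

**Lemma 1.** *(a) Uniformly in $n$, $\Gamma_n\asymp\operatorname{diag}(\rho_l^2)$.*

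*(b) In the setting of Section 4.3, put $z_l=e^{2\pi\iota l\alpha}$ and $\Delta=\operatorname{diag}(1-z_l)$. Then $\Gamma_n=\Delta^*G_n\Delta$, where $G_n$ is the compression to $\{1,\dots,n\}$ of an operator $G\asymp I$ on $\ell^2(\mathbb Z)$. This operator is a norm limit of Hermitian local matrices, $v>0$, and $(G^{-1})_{00}=4\chi$.*

*Proof.* Fix a feature and drop its index. Set
$$\Omega=2\pi\alpha,\qquad w(\omega)=f(\omega)/\omega^2,\qquad W(\omega)=\sum_jw(\omega+j\Omega).$$
The spectral representation identifies $X(t)$ isometrically with $e^{\iota\omega t}-1$ in $L^2(w)$. The aggregates span the products of $e^{\iota\omega T}-1$ with $\Omega$-periodic trigonometric polynomials. The measure $|e^{\iota\omega T}-1|^2W\,d\omega$ is finite on a period, so $\mathcal H$ corresponds to all $\Omega$-periodic functions in $L^2(w)$.

On each coset of $\Omega\mathbb Z$, apply
$$\min_P\sum_jw_j|F_j-P|^2=\frac{\sum_{j<k}w_jw_k|F_j-F_k|^2}{\sum_jw_j}.$$
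For finitely many times $t_l$, this gives
$$\mathbb E\Big|\sum_lb_l\xi(t_l)\Big|^2=\sum_{m\ge1}\int_{\mathbb R}k_m(\omega)\Big|\sum_lb_l(1-e^{\iota m\Omega t_l})e^{\iota\omega t_l}\Big|^2d\omega,\tag{1}$$
where $k_m(\omega)=w(\omega)w(\omega+m\Omega)/W(\omega)$.

The function $p=w/W$ extends continuously to $\mathbb R$. Since $p\le1$ and $W\ge c$, it is $O((1+|\omega|)^{-4})$. The identities
$$k_m(\omega)=p(\omega)w(\omega+m\Omega)=p(\omega+m\Omega)w(\omega)$$
show that $k_m$ is continuous. One of $|\omega|$ and $|\omega+m\Omega|$ is at least $m\Omega/2$, so $k_m\le Cm^{-4}(p(\omega)+p(\omega+m\Omega))$. Hence the $2\pi$-periodisation $\bar k_m$ is continuous and $O(m^{-4})$.

For (a), take $t_l=l$. Parseval's identity and $|1-z^m|\le m|1-z|$ for $|z|=1$ give the upper bound. For the lower bound, let $F\in L^2(w)$ represent $\sum b_l\xi(l)$. Periodic terms cancel in the difference
$$F(\omega)-F(\omega+\Omega)=\sum_lb_l(1-e^{\iota\Omega l})e^{\iota\omega l}.$$
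Integrate its squared modulus over $[-\pi-\Omega/2,\pi-\Omega/2]$, and use $w\ge c$ on $|\omega|\le\pi+\Omega/2$. This gives $\sum|b_l|^2\|l\alpha\|^2\le C\int|F|^2w$. Summing over features proves (a).

For (b), define for each feature
$$\langle u,G^iu\rangle=\sum_{m\ge1}\int_0^{2\pi}\bar k_m(\omega)\Big|\sum_lu_l(1+z_l+\dots+z_l^{m-1})e^{\iota\omega l}\Big|^2d\omega,$$
and let $G=\sum_iG^i$. The factorisation follows from (1). The $m$th term has norm $O(m^{-2})$, and each $\bar k_m$ is a uniform limit of real trigonometric polynomials. Thus $G$ is a norm limit of Hermitian local matrices. Since $k_1>0$ off $\Omega\mathbb Z$ and $\alpha$ is irrational, $\bar k_1>0$ everywhere. Hence $G\succeq cI$.

By (1), $\langle u,G^iu\rangle=\mathbb E|\sum u_l\zeta_l|^2$, where $\zeta_l=\xi_i(l)/(1-z_l)$ for $l\ne0$ and
$$\zeta_0=\lim_{t\to0}\frac{\xi_i(t)}{1-e^{\iota\Omega t}}=\frac{\iota}{\Omega}(1-\Pi_i)x_i(0).$$
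The limit is in mean square, and passes through (1) by dominated convergence. Therefore
$$1/(G^{-1})_{00}=\inf_{u_0=1}\langle u,Gu\rangle=v/\Omega^2.\qquad\square$$

## II. Counting Eigenvalues

For $M\succeq0$, let $\nu_n(M)$ be the largest dimension of a subspace of $\mathbb C^n$ on which
$$\mathcal E(u):=\sum_{l<n}|u_{l+1}-u_l|^2\le\langle u,Mu\rangle.$$
Equivalently, it is the least codimension of a subspace on which $\mathcal E-M$ is positive definite.

**Lemma 2.**

*(a) If $\Gamma\succ0$, then $\nabla^\top\Gamma\nabla$ has $\nu_n(E\Gamma^{-1})-1$ eigenvalues in $[0,E]$.*

*(b) If $M_1\preceq M_2$ on a subspace of codimension $k$, then $\nu_n(M_1)\le\nu_n(M_2)+k$. For any $M_1,M_2\succeq0$ and $0<\eta<1$,*
$$\nu_n(M_1+M_2)\le\nu_n\big(M_1/(1-\eta)\big)+\nu_n(M_2/\eta).$$

*(c) For diagonal $M$, $\nu_n(M)\le1+\sqrt{n\operatorname{tr}M}$.*

*(d) Let $\theta_1,\dots,\theta_n$ be nonzero and $c/n$-separated modulo 1, and let $k\le2$ of them satisfy $\|\theta_l\|<c/n$. Then $\nabla^\top\operatorname{diag}(\sin^2\pi\theta_l)\nabla$ has at most $k+CnE^{1/3}$ eigenvalues in $[0,E]$.*

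*Proof.* (a) The matrix $\Gamma^{1/2}\nabla\nabla^\top\Gamma^{1/2}$ has the same eigenvalues with one extra zero, and $|\nabla^\top u|^2=\mathcal E(u)$.

(b) Intersect the subspaces on which the relevant strict inequalities hold.

(c) Start at $l_0=1$. Let $l_{j+1}$ be the first $l$ with $(l-l_j)\sum_{l_j<i\le l}M_{ii}\ge1$. By Cauchy–Schwarz there are at most $\sqrt{n\operatorname{tr}M}$ such steps. Suppose $u$ vanishes at every $l_j$. On a run $(l_j,l]$ of unselected indices, $|u_i|^2$ is at most $l-l_j$ times the energy of $u$ on $[l_j,l]$. The stopping rule then gives $\langle u,Mu\rangle<\mathcal E(u)$ unless $u=0$.

(d) Put $h=E^{1/3}$. At most $k+Cnh$ points lie within $h$ of zero, and the others satisfy $\sum\sin^{-2}\pi\theta_l\le Cn/h$. Use (a), remove the former points by (b), and apply (c). $\square$

## III. Proof of Theorem 1

**Upper bounds.** The case $r=1$ is trivial. Otherwise Lemma 1 gives $\Gamma_n^{-1}\preceq C\operatorname{diag}(\|l\boldsymbol\alpha\|^{-2})$. Remove the ticks with $\|l\boldsymbol\alpha\|\le h$ by Lemma 2(b), and apply Lemma 2(c) to the rest. Equidistribution yields
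$$N(\delta)\le(2h)^{r-1}+C\Big(\delta\int_{\|\theta\|>h}\|\theta\|^{-2}d\theta\Big)^{1/2},$$
where the integral is over the $(r-1)$-torus. It is $O(1/h)$, $O(\log(1/h))$ and $O(1)$ for $r=2$, $r=3$ and $r\ge4$. Take $h=\delta^{1/3}$.

**Lower bounds.** Let $[l]_i$ be the multiple of $T_i$ nearest to $l$. Rounding jumps $a_l$ produces the error $e_i=\sum_la_l\int_l^{[l]_i}x_i$. The integrals at $l$ and $l'$ have covariance $O(\rho_l\rho_{l'}(1+|l-l'|)^{-2})$. By Schur's test,
$$\mathbb E|\mathbf e|^2\le C\sum_la_l^2\rho_l^2.\tag{2}$$

Let $\mu_L$ be the infimum of the averages of $m_l$ over $L$ consecutive ticks. Each weight in Algorithm 1 has $\int\phi^2\ge L$ and $\sum a_l^2\rho_l^2\le2/(L\mu_L)$. Different weights have disjoint supports and disjoint jumps. By (2), the output is $\delta$-clean, with yield $1/(3L)$, whenever
$$L^2\mu_L\ge C_0/\delta.\tag{3}$$

Choose an integer $k\ge1$ with every $k\alpha_i$ in $\mathbb Z+\sum_{j<r}\mathbb Z\alpha_j$. Then $\rho_{kj}\le C\|j\boldsymbol\alpha\|$, and $\rho_{kj}=0$ if $r=1$. We check (3) in each case.

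* For $r=1$, take a constant $L\ge\max(k,C_0)$.
* For any $r$, $\mu_L\ge c$, so $L\asymp\delta^{-1/2}$ suffices.
* For $r=2,3$, the integral $\int\|\theta\|^{-2}$ diverges. Uniform equidistribution gives $\mu_L\to\infty$ as $L\to\infty$ and $\delta\to0$. Hence some $L=o(\delta^{-1/2})$ suffices.
* Let $r=2$, and let $\alpha_1$ have Diophantine exponent $\kappa$. By fact 3, the largest denominator $q\le L/k$ satisfies $q^\kappa\ge cL$, so every block contains a tick with $\rho_l\le CL^{-1/\kappa}$. Thus $L^2\mu_L\ge cL\min(L^{2/\kappa},1/\delta)$, and $L\asymp\delta^{-\kappa/(\kappa+2)}$ suffices. Take $\kappa=1$ in the badly approximable case, and let $\kappa\downarrow1$ for almost every $\alpha_1$.
* Let $r=3$, with exponent $\kappa$. The Erdős–Turán–Koksma inequality [14] bounds the discrepancy of $J$ consecutive multiples of $\boldsymbol\alpha$ by $C(1/Q+Q^{\kappa+2}/J)$ for every integer $Q\ge1$. This is $O(J^{-b})$ for a suitable $Q$, where $b=1/(\kappa+3)$. Take $J=\lfloor L/k\rfloor$. Each annulus $2^{-j-1}<\|\theta\|\le2^{-j}$ with $j\ge1$ and $4^{-j}\ge\max(C'J^{-b},\delta)$ contributes at least $c$ to every block average. Hence $\mu_L\ge c\log L$ for large $L\le1/\delta$, and $L\asymp(\delta\log(1/\delta))^{-1/2}$ suffices.

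**Fourier samples.** The mean of $\rho_l^2$ is positive. For $g_l=e^{\iota\omega l}/\sqrt{n-1}$, $|\omega|\le\pi$ and large $n$, Lemma 1(a) therefore gives $g^*A_ng\ge c\omega^2$. Admissible frequencies satisfy $|\omega|\le C\sqrt\delta$, and orthogonality spaces them at least $2\pi/(n-1)$ apart.

Conversely, $|\nabla g|^2\le\pi^2c^2\delta|g|^2$ on the span of the sinusoids $\sin(\pi jl/n)$ with $1\le j\le cn\sqrt\delta$. For small $c$, (2) makes them a $\delta$-clean family after normalisation. $\square$

## IV. Proof of Theorem 2

For $\mathbf b\in\mathbb R^d$, let $V(\mathbf b)$ be the covariance of the target-window averages of $\mathbf b^\top\mathbf x$. Let $B(\mathbf b)$ be their conditional covariance given all feature aggregates.

The spectral matrix lies between $c\operatorname{diag}(f_i)$ and $d\operatorname{diag}(f_i)$. So the variance of any sum $\sum_i\int\varphi_ix_i$ is comparable to the sum of the separate variances. Minimising over feature weights gives $B(\mathbf b)\asymp\sum_ib_i^2A_n^i$. Positivity and boundedness of the spectra give $V(\mathbf b)\asymp|\mathbf b|^2I$.

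The law of the features does not involve $\boldsymbol\beta$. Given their aggregates, the target aggregates are Gaussian, with mean linear in $\boldsymbol\beta$ and covariance $\Sigma\asymp\sigma^2I+A_n$. Hence
$$\mathbf b^\top\mathcal I_n\mathbf b=\operatorname{tr}\big[\Sigma^{-1}(V(\mathbf b)-B(\mathbf b))\big]+\tfrac12\operatorname{tr}\big[(\Sigma^{-1}\partial_{\mathbf b}\Sigma)^2\big].$$
For $|\mathbf b|=1$ we have $B(\mathbf b)\preceq C\Sigma$. Since $B$ is quadratic and $B(\boldsymbol\beta\pm\mathbf b)\succeq0$, also $\pm\partial_{\mathbf b}\Sigma\preceq B(\mathbf b)+B(\boldsymbol\beta)\preceq C\Sigma$. The information is therefore $\operatorname{tr}[\Sigma^{-1}V(\mathbf b)]+O(n)$, and
$$\operatorname{tr}[\Sigma^{-1}V(\mathbf b)]\asymp\operatorname{tr}(\sigma^2I+A_n)^{-1}=\int_0^\infty\frac{D_n(\delta)}{(\sigma^2+\delta)^2}\,d\delta.$$
Divide by $n$. Since $0\le D_n/n\le1$, Fatou's lemma applies in both directions. Theorem 1 gives the order $\sigma^{-2}\psi_r(\sigma^2)$, which diverges as $\sigma\to0$ and absorbs the remainder. $\square$

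## V. Proof of Theorem 3

Write $s_l=\sin\pi l\alpha$ and $M=\operatorname{diag}(s_l^{-2})$.

**Lemma 3.** *The limit $K$ exists and is continuous. For $E>0$ and $0<\eta\le1/4$,*
$$K(E)\le CE^{1/3},\qquad K((1+\eta)E)-K((1-\eta)E)\le\frac{CE^{1/3}}{\log(1/\eta)}.\tag{4}$$

*Proof.* Up to boundary terms, $\operatorname{tr}H_n^j$ is a sum of values of a trigonometric polynomial along $l\alpha$. The normalised moments converge, so the eigenvalue distributions converge weakly.

We now use a scale-invariant form of the argument of Craig and Simon [15]. Take $n=q-1$, with $q$ a continued fraction denominator. By Lemma 2(d), the eigenvalues $E_k$ satisfy $\#\{E_k\le E\}\le CnE^{1/3}$ for every $E$. This gives the first bound. Integration by parts also gives
$$\sum_k\log(1+2E/E_k)\le CnE^{1/3}.$$

Put $z=E(1+\iota\eta)$. The corner entry of $(H_n-z)^{-1}$ has modulus
$$\frac{\prod_{l=2}^{n-1}s_l^2}{|\det(H_n-z)|}\le\frac1{\eta E}.$$
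By Cauchy–Binet, $\det H_n=\prod_{l\le n}s_l^2\sum_{l\le n}s_l^{-2}$, and the sum is $O(n^2)$. Therefore
$$\prod_k|1-z/E_k|\ge c\eta E/n^2.$$
Every factor is at most $1+2E/E_k$, and those with $|E_k-E|<\eta E$ are at most $2\eta$. The number of the latter, multiplied by $\log(1/(2\eta))$, is thus at most $CnE^{1/3}+O(\log n)$. Letting $n\to\infty$ excludes atoms and proves (4). $\square$

Fix a small $\eta>0$. By Lemma 1(b), we can choose a real polynomial $P$ approximating $1/t$, and then a Hermitian local $G'$ approximating $G$, with the following property. Both $G^{-1}-P(G')$ and every $G_n^{-1}-P(G_n')$ have operator norm at most $\eta\chi$.

For some $b$, the matrix $P(G')$ has bandwidth at most $b$ and agrees with $P(G_n')$ farther than $b$ from the ends. Its diagonal is a continuous function of $l\alpha$, whose value at zero is within $\eta\chi$ of $4\chi$.

Call $l$ *heavy* if $\|l\alpha\|\le h$. Choose $h$ so small that heavy ticks are more than $b$ apart, and that this diagonal is within $2\eta\chi$ of $4\chi$ on them. The compression of $G_n^{-1}$ to heavy ticks away from the ends then lies between $4\chi(1-\eta)I$ and $4\chi(1+\eta)I$.

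By Lemma 1(b), $\langle u,\Gamma_n^{-1}u\rangle=\langle\tilde u,G_n^{-1}\tilde u\rangle$ with $|\tilde u_l|^2=|u_l|^2/(4s_l^2)$. Split $\tilde u$ into its heavy part and the remainder, whose squared norm is at most $C_\eta|u|^2$. Young's inequality for the cross term gives
$$\pm(\Gamma_n^{-1}-\chi M)\preceq3\eta\chi M+C_\eta I$$
on vectors vanishing within $b$ of the ends. Lemma 2(a)–(c) now yields
$$K\big((1-\eta)(1-3\eta)\chi\delta\big)-C_\eta\sqrt\delta\ \le\ N(\delta)\ \le\ K\Big(\frac{1+3\eta}{1-\eta}\chi\delta\Big)+C_\eta\sqrt\delta.$$
Apply (4) and divide by $\delta^{1/3}$. Letting $\delta\to0$ and then $\eta\to0$ proves the theorem. $\square$

## VI. Proof of Theorem 4

By Theorem 3, it suffices to study $K_\varepsilon(\lambda)=\varepsilon^{-1}K(\varepsilon^3\lambda)$. These functions all satisfy (4), so the Arzelà–Ascoli theorem gives continuous subsequential limits. Theorems 1 and 3 give $\Psi(\lambda)\asymp\lambda^{1/3}$.

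Fix $\Lambda>1$, let $Q$ be large, and put $h=\varepsilon/Q$. In Steps 1–3, constants may depend on $\Lambda$ and $\alpha$, but not on $Q$ or $\varepsilon\le1$.

**Step 1: Blocks.** Cut the chain at the ticks with $\|l\alpha\|\le h$. A gap $q$ between successive cuts satisfies $\|q\alpha\|\le2h$. Bad approximability and fact 3 give $q\asymp1/h$. Distinct gap values differ by at least $c/h$, so only $O(1)$ values occur. Each block has the form
$$\langle g,H^{q,\theta}g\rangle=\sum_{0<l<q}s_l^2(g_l-g_{l-1})^2,\qquad g\in\mathbb R^{\{0,\dots,q-1\}},$$
where now $s_l=\sin\pi(\theta+l\alpha)$ and $|\theta|\le h$. We allow every such $\theta$. Note that $|s_0|+|s_q|\le Ch$.

Bad approximability gives $\sum_{1\le l\le J}\|l\alpha\|^{-2}\le CJ^2$. For large $Q$ and $1\le l\le\lceil1/\varepsilon\rceil$, both $|s_l|$ and $|s_{q-l}|$ are at least $\|l\alpha\|$. For these $l$, Cauchy–Schwarz gives $|g_l-g_0|^2\le C\varepsilon^{-2}\langle g,H^{q,\theta}g\rangle$. Averaging over $l$, and arguing likewise at the other end, we obtain
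$$g_0^2+g_{q-1}^2\le C\big(\varepsilon|g|^2+\varepsilon^{-2}\langle g,H^{q,\theta}g\rangle\big).\tag{5}$$

**Step 2: Motion of the block eigenvalues.** Exclude the finitely many $\theta$ for which an interior $s_l$ vanishes. The eigenvalues are then simple. Let $(E,g)$ be a unit eigenpair with $E>0$. Set $a_l=g_l-g_{l-1}$ and $u_l=s_l^2a_l$ for $0<l<q$, and extend $g,a,u$ by zero to $\mathbb Z$. The eigenvalue equation reads $u_l-u_{l+1}=Eg_l$, so
$$2u_l-u_{l-1}-u_{l+1}=E\big(a_l+g_0\mathbb I_{l=0}-g_{q-1}\mathbb I_{l=q}\big).$$

Let $B_{lm}=\cot\pi(l-m)\alpha$ for $l\ne m$, and $B_{ll}=0$. The product of $B$ with the second difference operator is antisymmetric. Applying $B$ to the last equation and pairing with $u$ therefore gives
$$\langle u,Ba\rangle=g_{q-1}\sum_lu_lB_{lq}-g_0\sum_lu_lB_{l0}.$$
With $t_l=\sin2\pi(\theta+l\alpha)$, we have $(s_l^2-s_m^2)B_{lm}=(t_l+t_m)/2$ for $l\ne m$. Hence also
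$$2\langle u,Ba\rangle=(g_{q-1}-g_0)\sum_lt_la_l-\sum_lt_la_l^2.$$

First-order perturbation gives $\partial_\theta E=\pi\sum t_la_l^2$. Substitute the last two identities, together with
$$t_la_l=2u_l\cot\pi(\theta+l\alpha),\qquad\cot\pi(\theta+l\alpha)-B_{lm}=-\frac{s_m}{s_l\sin\pi(l-m)\alpha}.$$
The result is
$$\partial_\theta E=2\pi\Big[g_0s_0\sum_{0<l<q}\frac{s_la_l}{\sin\pi l\alpha}-g_{q-1}s_q\sum_{0<l<q}\frac{s_la_l}{\sin\pi(l-q)\alpha}\Big].\tag{6}$$

The vectors $(s_la_l/\sqrt E)_l$ belonging to different eigenvalues are orthonormal. The two vectors of reciprocal sines in (6) have norm $O(q)$. Applying (5) on the spectral subspace $E\le(\Lambda+1)^2\varepsilon^3$ shows that $g_0^2+g_{q-1}^2$, summed over its eigenvectors, is $O(\varepsilon)$. Cauchy–Schwarz and Bessel's inequality give
$$\sum_{0<E_k\le(\Lambda+1)^2\varepsilon^3}\big|\partial_\theta\sqrt{E_k}\big|\le Chq\sqrt\varepsilon\le C\sqrt\varepsilon.\tag{7}$$

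**Step 3: A uniform cover.** Define the Lipschitz functions
$$R_k(\theta)=\min\big\{\varepsilon^{-3/2}\sqrt{E_k(\theta)},\ \Lambda+1\big\}.$$
By (7), their ranges over $|\theta|\le h$ have total length at most $Ch/\varepsilon=C/Q$. Imposing $g_0=g_{q-1}=0$ changes eigenvalue counts by at most two. Lemma 2(d) therefore shows that at most $C(1+q\varepsilon)\le CQ$ of the $R_k$ ever fall below $\Lambda+1$.

Let $\tilde H$ be the chain with free ends running from tick $0$ to a distant cut. Its eigenvalue counts differ from those of the corresponding $H_n$ by at most two. Let $H^0$ be the direct sum of its blocks. The removed bonds have weight $O(h^2)$, so (5) gives
$$H^0\preceq\tilde H\preceq(1+CQ^{-2})H^0+C\varepsilon^3Q^{-2}I.$$
By min–max, each value $\varepsilon^{-3/2}\sqrt E\in(1/\Lambda,\Lambda)$ arising from $\tilde H$ lies within $C/Q^2$ of the corresponding value for $H^0$.

Thus, in the variable $\sqrt\lambda\in(1/\Lambda,\Lambda)$, the support of $dK_\varepsilon$ is covered by $CQ$ closed intervals of total length $C/Q$. For fixed $Q$, pass to a subsequence along which their endpoints converge. This gives a cover $\{I_j\}$ of the same kind for $d\Psi$, and
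$$\sum_j|I_j|^{1/2}\le(CQ\cdot C/Q)^{1/2}=C.$$
Letting $Q\to\infty$ and then $\Lambda\to\infty$ proves the dimension bound. In particular, $\Psi$ is not a multiple of $\lambda^{1/3}$, so $N(\delta)/\delta^{1/3}$ cannot converge.

**Step 4: Quadratic irrationals.** Let $M^h$ retain the entries of $M$ at ticks with $\|l\alpha\|\le h$, and put $K^h(E)=\limsup_n\nu_n(EM^h)/n$. The discarded entries have mean $O(1/h)$, so Lemma 2 gives
$$K((1-\eta)E)-C\sqrt{E/(\eta h)}\le K^h(E)\le K(E).\tag{8}$$
Let $l_k$ be the retained ticks. Minimising $\mathcal E$ over the other coordinates shows that $\nu_n(EM^h)$ is the largest dimension on which
$$\sum_k\frac{|u_{l_{k+1}}-u_{l_k}|^2}{l_{k+1}-l_k}\le E\sum_k\frac{|u_{l_k}|^2}{\sin^2\pi l_k\alpha}.\tag{9}$$

Let a prime denote algebraic conjugation, and put $\mathcal M=\mathbb Z+\alpha\mathbb Z$. Pell's equation provides $\tau>1$ with $\tau\mathcal M=\mathcal M$ and $\tau'=1/\tau$. For small $h$, the integers $l$ with $\|l\alpha\|\le h$ correspond to the points $t\in\mathcal M\cap[-h,h]$ through $l(t)=(t-t')/(\alpha-\alpha')$.

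The map $t\mapsto\tau^{-j}t$ is a bijection onto the points at level $\tau^{-j}h$. Uniformly in $j\ge0$,
$$l(\tau^{-j}t)=\tau^j\big(l(t)+O(h)\big).$$
So it preserves the order of the ticks, multiplies their gaps by $\tau^j(1+O(h))$, and multiplies the weights $\sin^{-2}\pi t$ by $\tau^{2j}(1+O(h^2))$. By (9),
$$K^h((1-Ch)E)\le\tau^jK^{\tau^{-j}h}(\tau^{-3j}E)\le K^h((1+Ch)E).$$

Take $h=E^{1/4}$, so that $\sqrt{E/h}=o(E^{1/3})$. Apply (8) and (4) at both levels, and let $E\to0$ and then $\eta\to0$. This gives
$$\sup_{j\ge0}\big|\tau^jK(\tau^{-3j}E)-K(E)\big|=o(E^{1/3}).$$
Hence $\tau^jK(\tau^{-3j}\lambda)$ is a Cauchy sequence for each $\lambda$. Its limit satisfies $\Psi(\tau^3\lambda)=\tau\Psi(\lambda)$ and $K(E)=\Psi(E)+o(E^{1/3})$. Theorem 3 completes the proof. $\square$
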